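\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ep}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\s}{\mathfrak s}
\newcommand{\bs}{\boldsymbol}
\newcommand{\les}{\lesssim}
\newcommand{\tp}{^{\rm T}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\ind}{\mathbb I}

\begin{document}

\begin{center}
{\bf\Large Gaussian Multiplier Bootstrap for the $k$th Largest Coordinate at the Near-Optimal Rate $\sqrt{k/n}$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract} ~
Let $T_{(k)}$ be the $k$th largest coordinate of a normalized sum of $n$ independent sub-exponential vectors in $\RR^p$. Ding, Li, Shi, Sun and Zhang bounded the errors of its Gaussian and multiplier bootstrap critical values by $k^2n^{-1/4}$, logarithms aside. We prove bounds on the scale of quantiles that carry no factor of $k$. For every $k\le p$, the true, Gaussian and bootstrap distribution functions agree up to a horizontal shift of order $n^{-1/2}$ under a sparse eigenvalue condition, and of order $n^{-1/4}$ for arbitrary covariance. Under the sparse eigenvalue condition both errors are consequently of order $\sqrt{k/n}$, which enlarges the admissible range of $k$ from about $n^{1/8}$ to about $n$. For the Gaussian critical value, this rate is optimal up to logarithms, and it fails without a condition on the covariance.

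\section{Introduction}

A test that combines many coordinates often rejects when at least $k$ of them are large. Control of the $k$-familywise error rate \cite{RW} is the standard example. With very many hypotheses one wants to tolerate many false rejections, so it matters how fast $k$ may grow before the bootstrap breaks down.

The data are independent centered vectors $\bs X_1,\ldots,\bs X_n$ in $\RR^p$, with $n,p\ge3$. Put $\bs T=n^{-1/2}\sum_i\bs X_i$. Its $k$th largest coordinate is $T_{(k)}$, and its $k$th largest absolute coordinate is $T_{[k]}$. We compare $\bs T$ with
$$
\bs Q\sim N(0,\Delta_n),\quad \Delta_n=\frac1n\sum_{i=1}^n\Ep\bs X_i\bs X_i\tp,
\qquad\text{and}\qquad
\bs G=\frac1{\sqrt n}\sum_{i=1}^ne_i(\bs X_i-\overline{\bs X}),
$$
where the multipliers $e_i$ are standard normal and independent of each other and of the data. The diagonal of $\Delta_n$ is assumed positive.

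For $k=1$ the theory starts with Chernozhukov, Chetverikov and Kato \cite{CCK13}. The rate $n^{-1/4}$ was obtained in \cite{CCKK22}. The rate $n^{-1/2}$ was reached under an eigenvalue condition, see \cite{CCK23}, and recently for arbitrary covariance \cite{CCKK26,LM}. For general $k$, Kozbur \cite{Koz} proved an anti-concentration bound linear in $k$. Ding, Li, Shi, Sun and Zhang \cite{DLSSZ}, whose paper is our starting point, showed that critical values computed from $\bs Q$ or $\bs G$ have level error of order
\begin{equation}\label{eq:old}
k^2\big\{B_n^2\ln^5(pn)/n\big\}^{1/4},
\end{equation}
where $B_n$ bounds the sub-exponential norms of the entries. Song and Feng \cite{SF} derived second-order coverage expansions for fixed $k$, for data with Stein kernels and a nondegenerate covariance matrix.

We replace \eqref{eq:old} by the probability that $Q_{(k)}$ falls in a short interval whose length carries no factor of $k$ (Theorem~\ref{thm:ks}). When $B_n$ is bounded and the sparse eigenvalues of $\Delta_n$ of order $k\vee\ln(pn)$ are bounded below, this gives the error
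$$
\ln^{12}(pn)\sqrt{k/n}
$$
(Theorem~\ref{thm:main}). For $k\ge\ln(pn)$ the eigenvalue condition is exactly Condition (KS3) of \cite{DLSSZ}. It is used there for functions of the top $k$ coordinates, but not for \eqref{eq:old}. Section~\ref{sec:sharp} shows that the new rate is sharp and that some such condition is needed.

The proof does not smooth the order statistic. An infinitesimal change of covariance moves each coordinate of a Gaussian vector, and these individual movements can be far larger than the shift we aim for. An order statistic, however, ignores the labels of the coordinates. We use this to replace the movement of the $k$th largest coordinate by an average over its neighbours, and the average is small.

We use the following notation. Put $L=\ln(pn)$, $m=k\vee\lceil L\rceil$ and $D=C_0\sqrt L$, with $C_0$ a large universal constant. The constants $c,C$ and those hidden in $\les$ are universal. An event is \emph{rare} if its probability is $\les e^{-20L}$. When we combine $e^{O(L)}$ standard tail bounds, their constants are taken large enough for the exceptional event to be rare. For a positive semidefinite matrix $V$, we write $Z_V$ for an $N(0,V)$ vector independent of everything else, and $|a|_V=(a\tp Va)^{1/2}$. The number of nonzero entries of $a$ is $\|a\|_0$. For a real random variable $\zeta$, let $\|\zeta\|_{\rm e}=\inf\{\lambda>0:\Ep e^{|\zeta|/\lambda}\le2\}$ and $\cL(\zeta,\epsilon)=\sup_t\Pr(|\zeta-t|\le\epsilon)$.

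To treat both statistics at once, let $\omega(t)$ be either $t$ or $|t|$, and let $\s(x)$ be the $k$th largest of the numbers $\omega(x_j)$. This function is permutation invariant, positively homogeneous and $1$-Lipschitz for $\|\cdot\|_\infty$. Almost everywhere, its gradient has a single nonzero entry, equal to $\pm1$.

\section{Derivative in the covariance}\label{sec:der}

In this section the dimension is any $q\le p$ and the rank is any $k\le q$, while $L$ keeps its value. Fix a symmetric matrix $H$. For positive definite $W$ and bounded measurable $f$, define
$$
\cD_Wf(x)=\frac{\rm d}{{\rm d}\tau}\Big|_{\tau=0}\Ep f(x+Z_{W+\tau H}).
$$
The Gaussian density is smooth in $W$, so the derivative exists, and
\begin{equation}\label{eq:conv}
\cD_{W+W'}f(x)=\Ep\,\cD_Wf(x+Z_{W'})\qquad\text{for }W'\succeq0.
\end{equation}
Suppose that $\Gamma=W^{1/2}$ and $H=\Gamma\Theta\tp+\Theta\Gamma$. If $\xi\sim N(0,I)$, then $(\Gamma+\tau\Theta)\xi$ has covariance $W+\tau H+O(\tau^2)$. Hence, for bounded Lipschitz $f$,
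\begin{equation}\label{eq:flow}
\cD_Wf(x)=\Ep\big[\nabla f(x+\Gamma\xi)\tp\Theta\xi\big].
\end{equation}
There are many admissible $\Theta$. A dyadic triangular truncation produces one adapted to any given weights.

\begin{lemma}\label{lem:fact}
Suppose that $|a\tp Ha|\le b\|a\|_1|a|_W$ for all $a$. Let $w_j>0$ with $\sum_jw_j\le3$, and put $\Lambda={\rm diag}(\sqrt{w_j})$. Let $\nu$ be the number of intervals $(4^{i-1},4^i]$, $i\in\mathbb Z$, that contain an eigenvalue of $\Lambda W\Lambda$. Then $H=\Gamma\Theta\tp+\Theta\Gamma$ for a matrix $\Theta$ with
$$
\|\Theta\tp a\|_2\les b\sqrt\nu\,\Big(\sum_ja_j^2/w_j\Big)^{1/2}\qquad\text{for all }a.
$$
\end{lemma}

\begin{definition}
The matrix $W$ has \emph{speed at most $K$} if
$$
|\cD_W(h\circ\s)(x)|\le K\big\{\Ep h'(\s(x+Z_W))+e^{-8L}\|h'\|_\infty\big\}
$$
for all $x$ and all bounded nondecreasing $C^1$ functions $h$ with bounded derivative.
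\end{definition}

Informally, the quantiles of $\s(x+Z_W)$ then move at speed at most $K$ when $W$ moves in the direction $H$. Rescaling and \eqref{eq:conv} give the following rule:
\begin{equation}\label{eq:scale}
\text{if $W$ has speed at most $K$, then every $W'\succeq\gamma^2W$ has speed at most $K/\gamma$.}
\end{equation}
The next proposition is the main step of the paper. Its bound involves neither $k$ nor $q$.

\begin{proposition}\label{prop:core}
Let $V\succeq0$ have diagonal entries at most one, and suppose that $|a\tp Ha|\le b\|a\|_1|a|_V$ for all $a$. Then $V+I$ has speed $\les bL^{9/2}$.
\end{proposition}

\section{Theoretical preparations}

We return to dimension $p$. For a nonzero covariance matrix $\Sigma$, set
$$
\bar\sigma(\Sigma)=\max_j\Sigma_{jj}^{1/2},\qquad
\kappa(\Sigma)=\frac{\bar\sigma(\Sigma)}{\min\{|v|_\Sigma:\|v\|_0\le m,\ \|v\|_2=1\}}\in[1,\infty].
$$
Subsection~\ref{sub:anti} shows that few coordinates lie near the $k$th largest one. Subsection~\ref{sub:gg} uses this to compare Gaussian vectors, and Subsection~\ref{sub:dist} passes to general sums.

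\subsection{Anti-concentration inequalities}\label{sub:anti}

\begin{lemma}[Localization]\label{lem:loc}
Let $V$ be positive definite with diagonal entries at most one. Suppose that $|v|_V\ge\|v\|_2/\kappa$ whenever $\|v\|_0\le m$, where $1\le\kappa\le3n$. Put $\eta=c\kappa^{-2}L^{-1/2}$, with $c$ small, and $\gamma=\eta/(4D)$. For any $x\in\RR^p$ and $u=x+Z_{(1-\gamma^2)V}$, the set
$$
J=\{j:|\omega(u_j)-\s(u)|\le\eta\}
$$
has at most $m$ elements outside a rare event.
\end{lemma}

The proof combines Nazarov's normal cone argument \cite{Naz} with random thinning in the manner of Clarkson and Shor \cite{CS}. Thinning also appears in \cite[Corollary 3.1]{DLSSZ}. Shen \cite{Shen} obtains related bounds for clusters at the maximum under different conditions.

\begin{proposition}[Anti-concentration]\label{prop:anti}
Let $\kappa=\kappa(\Sigma)\le n$. If $\omega(t)=|t|$, assume also that $k\le p/2$. Then, for $\epsilon>0$,
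$$
\cL(\s(Z_\Sigma),\epsilon)\les\kappa^3L\sqrt m\,\epsilon/\bar\sigma(\Sigma)+e^{-20L}.
$$
\end{proposition}

\subsection{Gaussian-to-Gaussian comparison}\label{sub:gg}

\begin{definition}
Random vectors $U,U'$ are \emph{$(\epsilon,\delta)$-close} if, for all $x\in\RR^p$ and $t\in\RR$,
$$
\Pr(\s(x+U)\le t)\le\Pr(\s(x+U')\le t+\epsilon)+\delta,
$$
and the same holds with $U$ and $U'$ interchanged.
\end{definition}

Both parameters add along a chain of comparisons. Closeness is preserved when the same independent vector is added to both sides. It holds whenever some coupling has $\Pr(\|U-U'\|_\infty>\epsilon)\le\delta$.

We measure the discrepancy between covariance matrices by
$$
d(A,\Sigma)=\sup_{\|a\|_1\le1}\big||a|_A-|a|_\Sigma\big|,
$$
and we put
$$
\mathfrak e(b,\Sigma)=\min\Big\{\kappa(\Sigma)^3L^{11/2}b,\ L^{5/2}\big(b+\sqrt{b\,\bar\sigma(\Sigma)}\big)\Big\},
$$
where the first term is omitted if $\kappa(\Sigma)>n$.

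\begin{proposition}[Gaussian comparison]\label{prop:gg}
If $b>0$ and $d(A,\Sigma)\le b$, then $Z_A$ and $Z_\Sigma$ are $(C\mathfrak e(b,\Sigma),Ce^{-8L})$-close.
\end{proposition}

\subsection{Distributional approximation}\label{sub:dist}

In this subsection $v_1,\ldots,v_N$ are independent centered vectors in $\RR^p$, with $N\le n^2$ and $\|v_{ij}\|_{\rm e}\le\beta$. The first result is a version of the restricted isometry estimate of Rudelson and Vershynin \cite{RV}. We prove the form that we need by chaining in the style of \cite{Bou,HR}.

\begin{lemma}\label{lem:rip}
The matrix $A=\sum_iv_iv_i\tp$ satisfies $d(A,\Ep A)\les\beta L^3$ outside a rare event.
\end{lemma}

The second result makes half of the covariance of a sum Gaussian. Its proof uses a martingale with conditionally Gaussian steps. Martingale embeddings were applied to central limit theorems in \cite{EMZ}, and our steps are modelled on the polarizing walks of \cite{CHHL}.

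\begin{proposition}[Halving]\label{prop:half}
Let $S=\sum_iv_i$ have covariance $\Sigma\ne0$, and let $S'$ be an independent copy. Then $S$ and $\frac12(S+S')+Z_{\Sigma/2}$ are $(CL^{3/2}\mathfrak e(\beta L^3,\Sigma),CL^2e^{-8L})$-close.
\end{proposition}

\section{Kolmogorov-Smirnov distances for $T_{(k)}$ and $T_{[k]}$}

Write $\bar\sigma=\bar\sigma(\Delta_n)$ and $\kappa=\kappa(\Delta_n)$. We keep the labels that \cite{DLSSZ} gives to the following conditions, in which $B_n>1$ and $b_1,b_2>0$.

\medskip
\noindent(KS1) {\it $\|X_{ij}\|_{\rm e}\le B_n$ for all $i,j$.}

\noindent(KS2) {\it $n^{-1}\sum_i\Ep X_{ij}^2\ge b_1^2$ and $n^{-1}\sum_i\Ep X_{ij}^4\le B_n^2b_2^2$ for all $j$.}

\noindent(KS3) {\it $v\tp\Delta_nv\ge b_1^2$ for all unit vectors $v$ with $\|v\|_0\le m$.}
\medskip

\noindent In \cite{DLSSZ}, (KS3) has $k$ in place of $m=k\vee\lceil L\rceil$. The condition allows $\Delta_n$ to be singular and to have large eigenvalues. Define
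$$
\epsilon_n=B_n\min\big\{\kappa^3L^{10}n^{-1/2},\ L^7n^{-1/4}\big\}.
$$

\begin{theorem}[Comparison of quantiles]\label{thm:quant}
Assume (KS1) and let $1\le k\le p$. Then $\bs T$ and $\bs Q$ are $(C\epsilon_n,C/(pn))$-close. In particular, for all $t$,
$$
\Pr(Q_{(k)}\le t-C\epsilon_n)-\frac C{pn}\le\Pr(T_{(k)}\le t)\le\Pr(Q_{(k)}\le t+C\epsilon_n)+\frac C{pn},
$$
and likewise for $T_{[k]}$. With probability at least $1-C/(pn)$, the same statements hold for the conditional law of $\bs G$ in place of the law of $\bs T$.
\end{theorem}

Let $c^Q_{1-\alpha}$ be the $(1-\alpha)$th quantile of $Q_{(k)}$, and let $c^G_{1-\alpha}$ be that of $G_{(k)}$ given the data. Put
$$
\rho^Q=\sup_{0<\alpha<1}\big|\Pr(T_{(k)}>c^Q_{1-\alpha})-\alpha\big|,\qquad
\rho^G=\sup_{0<\alpha<1}\big|\Pr(T_{(k)}>c^G_{1-\alpha})-\alpha\big|,
$$
and $\rho=\sup_t|\Pr(T_{(k)}\le t)-\Pr(Q_{(k)}\le t)|$.

\begin{theorem}[Gaussian and multiplier bootstrap approximation]\label{thm:ks}
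Under (KS1), for every $1\le k\le p$,
$$
\rho\vee\rho^Q\vee\rho^G\les\cL(Q_{(k)},\epsilon_n).
$$
The same holds with $[k]$ in place of $(k)$ throughout.
\end{theorem}

\begin{theorem}[The rate $\sqrt{k/n}$]\label{thm:main}
Under (KS1) and (KS3), for every $1\le k\le p$,
$$
\rho\vee\rho^Q\vee\rho^G\les\frac{\bar\sigma^5}{b_1^6}\,B_n\ln^{12}(pn)\sqrt{\frac kn}.
$$
The same holds for $T_{[k]}$ when $k\le p/2$.
\end{theorem}

\begin{remark}
Condition (KS1) gives $\bar\sigma\le2B_n$, and (KS2) gives $\bar\sigma^2\le b_2B_n$. Suppose that $B_n=O(1)$ and $\ln p=n^{o(1)}$, and fix $a>0$. The bound \eqref{eq:old} tends to zero for $k\le n^{1/8-a}$, while that of Theorem~\ref{thm:main} does so for $k\le n^{1-a}$. Without (KS3), one can use \cite[Corollary 3.1]{DLSSZ}, by which $\cL(Q_{(k)},\epsilon)\les k\epsilon\sqrt{\ln p}/b_1$ under (KS2). Theorem~\ref{thm:ks} then gives $kn^{-1/4}$ up to logarithms, under the hypotheses of \eqref{eq:old} alone.
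\end{remark}

\begin{remark}
Theorem~\ref{thm:ks} can be much stronger than Theorem~\ref{thm:main}. Let $\Delta_n$ have unit diagonal and a fixed common correlation $r\in(0,1)$. Then $\kappa\le(1-r)^{-1/2}$, and $Q_{(k)}$ contains an independent $N(0,r)$ summand. The errors are therefore $O(B_nL^{10}n^{-1/2})$ for all $k\le p$, even when $k$ is far larger than $n$.
\end{remark}

\section{Sharpness}\label{sec:sharp}

\begin{proposition}\label{prop:lower}
(i) If all $X_{ij}$ are integer valued, then $\rho^Q\ge\cL(Q_{(k)},n^{-1/2})/6$.

(ii) If the $X_{ij}$ are independent random signs and $k\le p/2$, then $\rho^Q\gtrsim1\wedge\sqrt{k/n}$.

(iii) If $p=2k$ and $\bs X_i=(\bs Y_i,-\bs Y_i)$, where $\bs Y_i$ consists of $k$ independent random signs, then $\rho^Q\gtrsim1\wedge(k/\sqrt n)$.
\end{proposition}

Note that $\cL(Q_{(k)},\epsilon_n)\les B_n\kappa^3L^{10}\cL(Q_{(k)},n^{-1/2})$. By (i), Theorem~\ref{thm:ks} thus determines $\rho^Q$ up to logarithms for every rank and every integer-valued model with $B_n$ and $\kappa$ bounded. By (ii), neither the power of $k$ nor that of $n$ in Theorem~\ref{thm:main} can be improved. By (iii), that theorem is false if (KS3) is replaced by (KS2).

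\section{A Concluding Remark}

The rank enters the approximation error only through the concentration of $Q_{(k)}$ and the order of the sparse eigenvalues. Our powers of $\ln(pn)$ and $B_n$ are larger than those in \eqref{eq:old}, so the earlier bound can remain preferable when $k$ is small and these quantities grow like a power of $n$. We have not determined whether Theorem~\ref{thm:quant} holds with a shift of order $n^{-1/2}$ for every covariance matrix. Nor have we treated the general functions of the top $k$ coordinates studied in \cite{DLSSZ}.

\section{Technical details}

\subsection{Proof of Lemma \ref{lem:fact}}

Put $\tilde W=\Lambda W\Lambda$ and $\tilde H=\Lambda H\Lambda$. Since $\|\Lambda a\|_1\le\sqrt3\|a\|_2$, we have $|a\tp\tilde Ha|\le\sqrt3b\|a\|_2|a|_{\tilde W}$. Let $P_i$ be the spectral projection of $\tilde W$ for $(4^{i-1},4^i]$, and let $P_{\le i}=\sum_{l\le i}P_l$. Then $\|P_{\le i}\tilde HP_{\le i}\|_{\rm op}\le\sqrt3b2^i$. The matrix
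$$
F=\sum_i\big(P_{\le i}-\tfrac12P_i\big)\tilde HP_i
$$
satisfies $F+F\tp=\tilde H$. Moreover, $F\tilde W^{-1/2}$ is a sum of $\nu$ matrices of operator norm at most $2\sqrt3b$ with mutually orthogonal row spaces. Its operator norm is therefore $\les b\sqrt\nu$. Take $\Theta=\Lambda^{-1}F\Lambda^{-1}\Gamma^{-1}$. Then $\Theta\Gamma+\Gamma\Theta\tp=H$, and $\|\Theta\tp a\|_2=\|\tilde W^{-1/2}F\tp\Lambda^{-1}a\|_2$, which gives the bound.\qed

\subsection{Proof of Proposition \ref{prop:core}}

We need a consequence of the Gaussian change of variables formula, in the spirit of Ramer \cite{Ram}.

\begin{lemma}\label{lem:div}
Let $U:\RR^q\to\RR^q$ be $C^1$. Suppose that $\|U\|_2$ and the Frobenius norm $\|\nabla U\|_F$ are everywhere at most $\beta$. Then, for $\xi\sim N(0,I)$,
$$
\Ep\exp\big[\pm\{U(\xi)\tp\xi-{\rm div}\,U(\xi)\}/(2\beta)\big]\le2.
$$
\end{lemma}

\begin{proof}
For $\lambda=\mp1/(2\beta)$, the map $\xi\mapsto\xi+\lambda U(\xi)$ is a diffeomorphism with positive Jacobian. Hence
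$$
1=\Ep\big[\det(I+\lambda\nabla U)\exp(-\lambda U\tp\xi-\lambda^2\|U\|_2^2/2)\big].
$$
The logarithmic series gives $\ln\det(I+\lambda\nabla U)\ge\lambda\,{\rm div}\,U-1/4$. Also $\lambda^2\|U\|_2^2/2\le1/8$, and $e^{3/8}<2$.
\end{proof}

Let $W_0=V+(L^2+3)I$. Since $V+I\succeq W_0/(2L)^2$, by \eqref{eq:scale} it suffices to show that $W_0$ has speed $\les bL^{7/2}$. Fix $x$ and $f=h\circ\s$.

\medskip\noindent{\bf Step 1. Choice of the movement.}
Let $N_1,N_2,N_3,\xi$ be independent standard normal vectors, and let $\Gamma=(V+I)^{1/2}$. Put
$$
u=x+LN_1,\qquad y=u+\Gamma\xi,\qquad z=y+\sqrt2N_2,
$$
so that $z\sim N(x,W_0)$. Define $J_\pm=\{j:|u_j\mp\s(u)|\le6D\}$ and
$$
w_j=\frac1q+\frac{\ind\{j\in J_+\}}{|J_+|}+\frac{\ind\{j\in J_-\}}{|J_-|},
$$
with $0/0=0$. Apply Lemma~\ref{lem:fact} with these weights and $W=V+I$. The eigenvalues of $\Lambda W\Lambda$ lie in $[1/q,6]$, so $\nu\les L$. We obtain a matrix $\Theta$, depending only on $u$, such that for $J\in\{J_+,J_-\}$,
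\begin{equation}\label{eq:theta}
\|\Theta\tp a\|_2\les b\sqrt{L|J|}\,\|a\|_2\qquad\text{if $a$ is supported on $J$}.
\end{equation}
Let $Y=\Theta\xi$. By \eqref{eq:conv}, \eqref{eq:flow} and $w_j\ge1/q$,
\begin{equation}\label{eq:rep}
\cD_{W_0}f(x)=\Ep[\nabla f(z)\tp Y],\qquad\Ep\|Y\|_\infty^2\les b^2Lq^2.
\end{equation}

\noindent{\bf Step 2. Exchangeable classes.}
Let $\varphi$ be the standard normal density and $\varrho=1/(2\sqrt L)$. For $g\in\varrho\mathbb Z$ put
$$
c_g(t)=\varphi(g-t)\Big/\sum_{g'\in\varrho\mathbb Z}\varphi(g'-t).
$$
By Poisson summation, uniformly in $t$ and $t'$,
\begin{align*}
\varrho\sum_g\varphi(g-t)&=1+O(e^{-\pi^2/\varrho^2}),\\
\varrho\sum_g\varphi(g-t)\varphi(t'-g)&=2^{-1/2}\varphi\big((t'-t)/\sqrt2\big)\{1+O(e^{-\pi^2/\varrho^2})\}.
\end{align*}
In particular $c_g(t)\asymp\varrho\varphi(g-t)$ and $|c_g'|\les1$. Given $(u,\xi)$, draw $g_1,\ldots,g_q$ independently, and independently of $N_3$, with $\Pr(g_j=g\mid u,\xi)=c_g(y_j)$. Put $\tilde z_j=g_j+N_{3j}$. Since $\pi^2/\varrho^2>39L$, the conditional laws of $z$ and $\tilde z$ given $(u,\xi)$ are within $Ce^{-20L}$ in total variation. (This rounding is familiar from lattice sampling \cite{Pei}.)

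Call $\{j:g_j=g\}$ the \emph{class} of $g$, and let $\bar Y_j$ be the average of $Y$ over the class containing $j$. Given $(u,\xi,g_1,\ldots,g_q)$, the vector $Y$ is fixed and the coordinates of $\tilde z$ within a class are exchangeable. As $f$ is permutation invariant, the conditional mean of $\partial_jf(\tilde z)$ is constant on each class. Therefore
\begin{equation}\label{eq:avg}
\big|\Ep[\nabla f(\tilde z)\tp Y]\big|=\big|\Ep[\nabla f(\tilde z)\tp\bar Y]\big|\le\Ep\big[h'(\s(\tilde z))\,|\bar Y_{j^*}|\big],
\end{equation}
where $j^*$ is the almost surely unique index with $\omega(\tilde z_{j^*})=\s(\tilde z)$. Hiding one coordinate among exchangeable ones has a counterpart in the analysis of shuffling in \cite{FMT}.

Outside a rare event, the vectors $N_1$, $\Gamma\xi$, $(g_j-y_j)_j$ and $N_3$ all have maximum norm at most $D$. Then $|\s(\tilde z)-\s(u)|\le3D$, so $g^*=g_{j^*}$ is within $4D$ of $\s(u)$ or of $-\s(u)$. For the corresponding $J\in\{J_+,J_-\}$,
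\begin{equation}\label{eq:incl}
\{j:g_j=g^*\}\subseteq J\subseteq\{j:|u_j-g^*|\le10D\}.
\end{equation}
Furthermore, $g^*$ belongs to the deterministic set $\mathcal G$ of grid points within $(L+4)D$ of $\pm\s(x)$, and $|\mathcal G|\les L^2$.

\medskip\noindent{\bf Step 3. Sums over classes.}
We claim that outside a rare event, for all $g\in\mathcal G$ and $J\in\{J_+,J_-\}$,
\begin{equation}\label{eq:sum}
\Big|\sum_{j\in J}\ind\{g_j=g\}Y_j\Big|\les bL^{3/2}|J|.
\end{equation}
Condition on $u$. By \eqref{eq:theta} and Gaussian tails, $|Y_j|\les bL\sqrt{|J|}$ for all $j\in J$ outside a rare event. Hoeffding's inequality, given $\xi$, then allows us to replace $\ind\{g_j=g\}$ by $c_g(y_j)$ at a cost $\les bL^{3/2}|J|$.

Now $\sum_{j\in J}c_g(y_j)Y_j=U(\xi)\tp\xi$, where $U(\xi)=\Theta\tp\big(c_g(y_j)\ind\{j\in J\}\big)_j$. The Jacobian matrix of $U$ is $\Theta\tp{\rm diag}(c_g'(y_j)\ind\{j\in J\})\Gamma$. The rows of $\Gamma$ have length at most $\sqrt2$, so \eqref{eq:theta} gives $\|U\|_2\vee\|\nabla U\|_F\les b\sqrt L|J|$. Finally,
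$$
{\rm div}\,U=\sum_{j\in J}c_g'(y_j)(\Gamma\Theta\tp)_{jj}=\frac12\sum_{j\in J}c_g'(y_j)H_{jj},
$$
and $|H_{jj}|\le b$. Lemma~\ref{lem:div} and Markov's inequality prove \eqref{eq:sum}.

\medskip\noindent{\bf Step 4. Sizes of classes.}
For $g\in\mathcal G$ let $n_g=\#\{j:g_j=g\}$ and $M_g=\#\{j:|u_j-g|\le10D\}$. Condition on a value of $\xi$ with $\|\Gamma\xi\|_\infty\le D$. The pairs $(u_j,g_j)$ are then independent over $j$.

If $|x_j-g|\le(L+10)D$, the logarithm of the density of $u_j$ varies on $[g-10D,g+10D]$ by at most $20D^2(L+20)/L^2\les1$. This interval contains the interval $\{u_j:|y_j-g|\le1\}$, on which $c_g(y_j)\gtrsim\varrho$. Since $D/\varrho\les L$, we get
$$
\Pr(|u_j-g|\le10D)\les L\,\Pr(g_j=g\mid\xi).
$$
For every other $j$ the left side is at most $1/q$. Hence $\Ep M_g\les L\,\Ep[n_g\mid\xi]+1$. By Chernoff's bounds, $M_g\le2\Ep M_g+CL$ and $\Ep[n_g\mid\xi]\le2n_g+CL$ for all $g\in\mathcal G$ outside a rare event. Thus $M_g\les L(n_g+L)$.

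As $n_{g^*}\ge1$, the second inclusion in \eqref{eq:incl} gives $|J|\les L^2n_{g^*}$. The first inclusion and \eqref{eq:sum} now yield $|\bar Y_{j^*}|\les bL^{7/2}$ outside a rare event. By \eqref{eq:rep} and the Cauchy--Schwarz inequality, the rare event and the replacement of $z$ by $\tilde z$ contribute $\les b\sqrt Lqe^{-10L}\|h'\|_\infty$. Also $\Ep h'(\s(\tilde z))\le\Ep h'(\s(z))+Ce^{-20L}\|h'\|_\infty$. Inserting these bounds into \eqref{eq:avg} shows that $W_0$ has speed $\les bL^{7/2}$.\qed

\subsection{Proofs of Lemma \ref{lem:loc} and Proposition \ref{prop:anti}}

\noindent{\bf Proof of Lemma \ref{lem:loc}.}
We may assume $p>m$. Let $r=\lceil L\rceil$, $W=(1-\gamma^2)V$ and $Z=u-x$. For an $r$-element set $R$, let $\varphi_R$ be the density of $Z_R$ and $W_R$ its covariance matrix. Then $\det W_R\ge(2\kappa)^{-2r}$.

Consider a box $\mathcal B$ defined by the constraints $\omega(x_j+z_j)\le t_j$, with $t_j\neq0$, for $j$ in some set of \emph{retained} indices. Put
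$$
F(\mathcal B)=\sum_{R,z_R}\varphi_R(z_R)\,\Pr(Z\in\mathcal B\mid Z_R=z_R).
$$
The sum runs over $r$-element sets $R$ of retained indices and over vectors $z_R$ with $\omega(x_j+z_j)=t_j$ and $|z_j|\le D$ for $j\in R$. Each nonzero term corresponds to a face of $\mathcal B$. Attach to this face the set of points $z+Wa$, where $z$ lies on the face, $a$ has support $R$, and each $a_j$, $j\in R$, has the outward sign. In the norm $|\cdot|_{W^{-1}}$, the point of $\mathcal B$ nearest to $z+Wa$ is $z$. So $z+Wa$ determines $a$, and the attached sets are disjoint.

Since $Z_R$ is independent of the residual from regressing $Z$ on $Z_R$, the probability that $Z$ lies in the attached set is
$$
\varphi_R(z_R)\,\Pr(Z\in\mathcal B\mid Z_R=z_R)\,\det W_R\int\exp(-a_R\tp z_R-a_R\tp W_Ra_R/2)\,{\rm d}a_R.
$$
The integral is over an orthant of $\RR^r$. On the cube $\|a_R\|_\infty\le L^{-1/2}$ the integrand is at least $e^{-Cr}$. Summing over the faces gives
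\begin{equation}\label{eq:faces}
F(\mathcal B)\le(C\kappa^2\sqrt L)^r.
\end{equation}

Fix $t\in\RR$ and an integer $M\ge m$, and let $\mathcal I=[t-2\eta,t+2\eta]$. Let $\mathcal E_{t,M}$ be the event that $\|Z\|_\infty\le D$, that the number of $j$ with $\omega(u_j)\in\mathcal I$ lies in $[M,2M)$, and that fewer than $k$ of the $\omega(u_j)$ exceed $t+2\eta$. Retain each index independently with probability $\lambda=r/(2M)\le1/2$, and choose the $t_j$ independently and uniformly in $\mathcal I$. Averaging over these choices gives
$$
\Ep F(\mathcal B)=\Big(\frac\lambda{4\eta}\Big)^r\,\Ep\sum_{|R|=r}\ \prod_{j\in R}\ind\{\omega(u_j)\in\mathcal I,\ |Z_j|\le D\}\prod_{j\notin R}\big\{1-\lambda\Pr(t_j<\omega(u_j)\mid u)\big\}.
$$
On $\mathcal E_{t,M}$ the sum is at least $\binom Mr(1-\lambda)^{3M}\ge(M/r)^re^{-3r}$. By \eqref{eq:faces},
$$
\Pr(\mathcal E_{t,M})\le(C\eta\kappa^2\sqrt L)^r\le e^{-30L}
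$$
if $c$ is small enough.

If $\|Z\|_\infty\le D$ and $|J|>m$, then $\mathcal E_{t,M}$ occurs for some $t\in\eta\mathbb Z$ within $D+\eta$ of $\s(x)$ and some $M=2^im\le p$ with $i\ge0$. There are $\les\kappa^2L^2\les e^{3L}$ such pairs, which proves the lemma.\qed

\medskip
We record how the lemma is used. Given $u$, let $k'=k-\#\{j:\omega(u_j)>\s(u)+\eta\}$, so that $1\le k'\le|J|$. Let $\s_J(y)$ be the $k'$th largest of $\omega(y_j)$, $j\in J$. Then
\begin{equation}\label{eq:local}
\s(y)=\s_J(y)\qquad\text{whenever }\|y-u\|_\infty<\eta/2.
\end{equation}
The vector $y=u+Z_{\gamma^2V}$ has law $N(x,V)$. Given $u$, it satisfies the condition in \eqref{eq:local} outside a rare event. Note also that $\kappa/\gamma\asymp\kappa^3L$.

\medskip\noindent{\bf Proof of Proposition \ref{prop:anti}.}
Adding an arbitrarily small multiple of $I$ does not increase $\kappa$. After rescaling we may thus assume that $\Sigma$ is positive definite with $\bar\sigma(\Sigma)=1$. Apply Lemma~\ref{lem:loc} with $V=\Sigma$ and $x=0$, and fix $u$ with $|J|\le m$. The conditional covariance of $y_J$ dominates $(\gamma/\kappa)^2I$. A shift of each coordinate of $y_J$ by $\pm2\epsilon$ therefore changes its law by $\les\epsilon\sqrt m\kappa/\gamma$ in total variation. If $\omega(t)=t$, the shift by $+2\epsilon$ adds $2\epsilon$ to $\s_J$, and the claim follows from \eqref{eq:local}.

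Let $\omega(t)=|t|$ and $p\ge k+m$. Then $\s(u)>\eta$, since otherwise $|J|\ge p-k+1>m$. When $\|y-u\|_\infty<\eta/2$, a coordinate that changes sign has $|y_j|<\eta/2<\s(y)$. Hence $\s(y)$ is the $k'$th largest of ${\rm sgn}(u_j)y_j$, $j\in J$, and the preceding argument applies. If instead $p<k+m$, then $k\le p/2$ forces $p\le2\lceil L\rceil$. The density of $\s(Z_\Sigma)$ is then at most the sum of the densities of the absolute coordinates, which is $\les\kappa L$.\qed

\subsection{Proof of Proposition \ref{prop:gg}}

\noindent{\bf Step 1. Speed under a sparse eigenvalue condition.}
Let $V$ and $\kappa$ be as in Lemma~\ref{lem:loc}, and suppose that $|a\tp Ha|\le b\|a\|_1|a|_V$ for all $a$. We show that
\begin{equation}\label{eq:sparse}
V\text{ has speed }\les b\kappa^3L^{11/2}.
\end{equation}
Let $f=h\circ\s$. By \eqref{eq:conv}, $\cD_Vf(x)=\Ep\,\cD_{\gamma^2V}f(u)$. Lemma~\ref{lem:fact} with $w_j=1/p$ and $\nu\le p$, together with \eqref{eq:flow}, gives the crude bound
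\begin{equation}\label{eq:crude}
|\cD_{\gamma^2V}f_0(u)|\les b\gamma^{-1}p^{3/2}\big(\Ep[\|\nabla f_0(y)\|_1^2\mid u]\big)^{1/2}
\end{equation}
for every bounded Lipschitz $f_0$. Use it with $f_0=f$ on the rare event $|J|>m$. Otherwise use it with $f_0=f-h\circ\s_J$, which vanishes on the cube in \eqref{eq:local}. These terms contribute $\les b\gamma^{-1}e^{-8L}\|h'\|_\infty$ in total.

It remains to treat $h\circ\s_J$ when $|J|\le m$. This function involves only the coordinates in $J$, and $\gamma^2V_J\succeq(\gamma/2\kappa)^2(V_J+I)$. Proposition~\ref{prop:core} in dimension $|J|$ with rank $k'$, and \eqref{eq:scale}, give
$$
|\cD_{\gamma^2V}(h\circ\s_J)(u)|\les bL^{9/2}\frac\kappa\gamma\big\{\Ep[h'(\s_J(y))\mid u]+e^{-8L}\|h'\|_\infty\big\}.
$$
By \eqref{eq:local} we may replace $\s_J$ by $\s$ on the right. Averaging over $u$ proves \eqref{eq:sparse}.

\medskip\noindent{\bf Step 2. Integration of the speed.}
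Suppose that the positive definite matrices $W_\tau=W_0+\tau H$, $0\le\tau\le1$, have speed at most $K(\tau)$, where $K$ is positive, continuous and integrable on $(0,1)$. Put $\ell(\tau)=\int_0^\tau K$ and $\ell=\ell(1)$. Let $h$ rise from $0$ to $1$ on $[t,t+\ell]$, with $h'\le2/\ell$. The functions
$$
\Psi_\pm(\tau)=\Ep h\big(\s(x+Z_{W_\tau})\pm\ell(\tau)\big)
$$
satisfy $\pm\Psi_\pm'(\tau)\ge-2K(\tau)e^{-8L}/\ell$. Integrating over $\tau$ shows that $Z_{W_0}$ and $Z_{W_1}$ are $(2\ell,2e^{-8L})$-close.

\medskip\noindent{\bf Step 3. Conclusion.}
Adding a small multiple of $I$ to both $A$ and $\Sigma$ increases neither $d(A,\Sigma)$ nor $\kappa(\Sigma)$, and it moves both vectors by at most $b$ outside a rare event. We may therefore assume that both matrices are positive definite. Outside a rare event, both vectors have maximum norm at most $(b+\bar\sigma(\Sigma))D$. This settles the case $b\ge\bar\sigma(\Sigma)$.

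Otherwise rescale so that $\bar\sigma(\Sigma)=1/3$. Put $H=A-\Sigma$ and $V=A+\Sigma$. Then $V_{jj}\le1$ and
$$
|a\tp Ha|\le b\|a\|_1(|a|_A+|a|_\Sigma)\le2b\|a\|_1|a|_V.
$$
With $\lambda=\tau\wedge(1-\tau)$ we have $\Sigma+\tau H\succeq\lambda V$. If $\kappa(\Sigma)\le n$, then $V$ satisfies the hypotheses of Lemma~\ref{lem:loc} with $\kappa=3\kappa(\Sigma)$. By \eqref{eq:sparse} and \eqref{eq:scale}, Step~2 applies with $K(\tau)=Cb\kappa^3L^{11/2}\lambda^{-1/2}$. This gives the first term of $\mathfrak e$.

For the second term let $\sigma=L^2\sqrt b$. If $\sigma>1$, the bound on the maximum norms suffices. If $\sigma\le1$, then $\Sigma+\sigma^2I+\tau H\succeq\lambda\sigma^2(V+I)$. Proposition~\ref{prop:core}, \eqref{eq:scale} and Step~2 show that $Z_{\Sigma+\sigma^2I}$ and $Z_{A+\sigma^2I}$ are $(CbL^{9/2}/\sigma,2e^{-8L})$-close. Removing the added noise costs a further shift $2\sigma D$ and a rare event. Both shifts are $\les L^{5/2}\sqrt b$.\qed

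\subsection{Proof of Lemma \ref{lem:rip}}

Take $\beta=1$. Let $v_{N+i}$ be independent copies of the $v_i$, and let $A'=\sum_{i\le N}v_{N+i}v_{N+i}\tp$. Outside a rare event, all entries of the $2N$ vectors are bounded by $M=CL$. Fix such vectors. For $\|a\|_1\le1$ put $z(a)=(a\tp v_i)_{i\le2N}$. With independent random signs $\varepsilon_i$, put $F(z)=\sum_{i\le N}\varepsilon_i(z_i^2-z_{N+i}^2)$.

We use Maurey's sampling argument. The vector $a$ is the mean of a distribution on zero and the signed coordinate vectors. By Hoeffding's inequality, for each $l\ge1$ some average $a_l$ of $\lceil C4^lL\rceil$ such vectors has $\|z(a_l)-z(a)\|_\infty\le2^{-l}M$. Obtain $z^l$ by soft thresholding $z(a_l)$ at the level $2^{-l}M$, and set $z^0=0$. Then
$$
|z^l_i|\le|z_i(a)|\quad\text{for all }i,\qquad\|z^l-z(a)\|_\infty\le2^{1-l}M.
$$
So $F(z^l)-F(z^{l-1})$ is a sum of random signs whose coefficient vector has length $\les2^{-l}M\|z(a)\|_2$. As $a$ varies, the pair $(z^{l-1},z^l)$ takes at most $\exp(C4^lL^2)$ values. Apply Hoeffding's inequality to each pair. Outside a rare event, for all $a$ and $l$,
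$$
|F(z^l)-F(z^{l-1})|\les LM\|z(a)\|_2.
$$
Sum up to $l=\lceil\log_2(2N)\rceil\les L$, at which point $|F(z(a))-F(z^l)|\les M\|z(a)\|_2$. This gives $|F(z(a))|\les L^3\|z(a)\|_2$ for all $a$.

Swapping $v_i$ and $v_{N+i}$ preserves the joint law and the value of $\|z(a)\|_2$. Hence, outside a rare event, $\big||a|_A^2-|a|_{A'}^2\big|\les L^3(|a|_A+|a|_{A'})$ for all $\|a\|_1\le1$. That is, $d(A,A')\les L^3$.

For fixed $a$ with $\|a\|_1\le1$ we have $\|a\tp v_i\|_{\rm e}\le1$, so $\Ep(a\tp v_i)^4\le M^2\Ep(a\tp v_i)^2+1/N$. The variance of $|a|_{A'}^2$ is thus at most $M^2|a|_{\Ep A}^2+1$. By Chebyshev's inequality, $\big||a|_{A'}-|a|_{\Ep A}\big|\le2M+2$ with probability at least $3/4$. Condition on $A$ and choose $a$ attaining $d(A,\Ep A)$. We obtain
$$
\Pr\{d(A,\Ep A)>t+2M+2\}\le\tfrac43\Pr\{d(A,A')>t\},
$$
and the lemma follows on taking $t=CL^3$.\qed

\subsection{Proof of Proposition \ref{prop:half}}

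\noindent{\bf Step 1. A random sign as a Gaussian walk.}
Let $\theta=1/D$, and let $\zeta_1,\zeta_2,\ldots$ be independent standard normal variables. Define
$$
M_0=0,\qquad M_r=M_{r-1}+\theta d_{r-1}\zeta_r,\qquad d_r=(1-|M_r|)_+.
$$
With ${\rm sgn}(0)=1$ we have $d_r\le d_{r-1}(1-\theta\,{\rm sgn}(M_{r-1})\zeta_r)_+$. Also $\Ep(1+\theta\zeta_1)_+^{1/2}=1-\theta^2/8+o(\theta^2)$ as $\theta\to0$. Hence $\Ep d_R^{1/2}\le e^{-40L}$ for some integer $R\asymp L/\theta^2\asymp L^2$.

By symmetry, $\varepsilon={\rm sgn}(M_R)$ is a uniform random sign. The walk stays in $[-1,1]$ if all $|\zeta_r|\le D$. Consequently $\Pr(|M_R-\varepsilon|>e^{-10L})\les e^{-30L}$. Since $|M_R|\le1+\max_{r\le R}|\zeta_r|$, the numbers $\lambda_r=\theta^2\Ep d_{r-1}^2\in(0,\theta^2]$ satisfy
\begin{equation}\label{eq:var}
\sum_{r=1}^R\lambda_r=\Ep M_R^2=1+O(e^{-5L}).
\end{equation}

\noindent{\bf Step 2. Replacement of the steps.}
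Write $S'=\sum_iv_i'$ and $w_i=(v_i-v_i')/2$. Attach to each $i$ an independent copy $(M_{ir},d_{ir},\varepsilon_i)$ of the walk, independent of all the vectors. Swapping $v_i$ and $v_i'$ shows that $S$ has the law of $\frac12(S+S')+\sum_i\varepsilon_iw_i$. For $0\le r\le R$ put
$$
U_r=\tfrac12(S+S')+\sum_iM_{ir}w_i+Z_{(\lambda_{r+1}+\cdots+\lambda_R)\Sigma/2}.
$$
Outside a rare event, $\|\sum_i(M_{iR}-\varepsilon_i)w_i\|_\infty\les Ne^{-10L}\beta L\les\beta$. So $S$ and $U_R$ are $(C\beta,Ce^{-20L})$-close. By \eqref{eq:var} and $\bar\sigma(\Sigma)\le2\beta\sqrt N$, so are $U_0$ and $\frac12(S+S')+Z_{\Sigma/2}$.

Condition on the $v_i$, the $v_i'$, the first $r-1$ steps of the walks and the Gaussian term of $U_r$. Then $U_r$ and $U_{r-1}$ can be written as one fixed vector plus $Z_{A_r}$ and $Z_{\lambda_r\Sigma/2}$ respectively, where
$$
A_r=\sum_i\theta^2d_{i,r-1}^2w_iw_i\tp,\qquad\Ep A_r=\lambda_r\Sigma/2.
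$$
The vectors $\theta d_{i,r-1}w_i$ are independent and centered, and their entries have $\|\cdot\|_{\rm e}\le\theta\beta$. By Lemma~\ref{lem:rip}, $d(A_r,\Ep A_r)\les\theta\beta L^3$ outside a rare event. Moreover $\kappa(\Ep A_r)=\kappa(\Sigma)$ and $\bar\sigma(\Ep A_r)\le\theta\bar\sigma(\Sigma)$. By Proposition~\ref{prop:gg}, $U_r$ and $U_{r-1}$ are $(C\theta\mathfrak e(\beta L^3,\Sigma),Ce^{-8L})$-close. Sum over $r$, using $R\theta\les L^{3/2}$.\qed

\subsection{Proofs of Theorems \ref{thm:quant}, \ref{thm:ks} and \ref{thm:main}}

\noindent{\bf Proof of Theorem \ref{thm:quant}.}
If $\kappa>n$, the minimum defining $\epsilon_n$ is its second term, so the convention in the definition of $\mathfrak e$ is harmless. Let $\bs T^l$ be the average of $2^l$ independent copies of $\bs T$. It has covariance $2^{-l}\Delta_n$ and is a sum of $2^ln$ independent vectors with $\beta=2^{-l}B_n/\sqrt n$. Since $\bar\sigma\le2B_n$,
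$$
L^{3/2}\mathfrak e(\beta L^3,2^{-l}\Delta_n)\les2^{-l/2}\epsilon_n.
$$
Let $l^*=\lceil\log_2n\rceil$ and apply Proposition~\ref{prop:half} for $l=0,\ldots,l^*-1$. It follows that $\bs T$ is $(C\epsilon_n,CL^3e^{-8L})$-close to $\bs T^{l^*}+(1-2^{-l^*})^{1/2}\bs Q$, with independent summands. By Bernstein's inequality and Gaussian tails, the latter vector is within $CB_nL/\sqrt n$ of $\bs Q$ in maximum norm outside a rare event. This proves the claim for $\bs T$.

Given the data, $\bs G$ is Gaussian with covariance $\hat\Delta=n^{-1}\sum_i(\bs X_i-\overline{\bs X})(\bs X_i-\overline{\bs X})\tp$. By the triangle inequality, Bernstein's inequality and Lemma~\ref{lem:rip}, outside a rare event
$$
d(\hat\Delta,\Delta_n)\le\|\overline{\bs X}\|_\infty+d\Big(\frac1n\sum_i\bs X_i\bs X_i\tp,\Delta_n\Big)\les\frac{B_nL^3}{\sqrt n}.
$$
Proposition~\ref{prop:gg} gives the claim for $\bs G$.\qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:ks}.}
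The Gaussian Poincar\'e inequality gives ${\rm Var}(Q_{(k)})\le\bar\sigma^2$. Hence $\cL(Q_{(k)},\epsilon_n)\gtrsim1\wedge(\epsilon_n/\bar\sigma)\gtrsim1/(pn)$. Put $\delta=C\cL(Q_{(k)},\epsilon_n)$ with $C$ large. Theorem~\ref{thm:quant} gives $\rho\le\delta$. The law of $Q_{(k)}$ is continuous, so $\rho^Q\le\rho$.

With probability at least $1-\delta$, the conditional distribution function of $G_{(k)}$ is also uniformly within $\delta$ of that of $Q_{(k)}$. On this event
$$
c^Q_{1-\alpha-\delta}\le c^G_{1-\alpha}\le c^Q_{1-\alpha+\delta},
$$
where $c^Q_a=-\infty$ for $a\le0$ and $c^Q_a=\infty$ for $a\ge1$. Therefore $\rho^G\le\rho^Q+2\delta$. The argument for $T_{[k]}$ is identical.\qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:main}.}
If $\kappa\le n$, Theorem~\ref{thm:ks}, Proposition~\ref{prop:anti} and $m\le2kL$ bound the three errors by $C\kappa^6(B_n/\bar\sigma)L^{12}\sqrt{k/n}$. If $\kappa>n$, this bound is trivial, because $B_n/\bar\sigma\ge1/2$. Finally, (KS3) gives $\kappa\le\bar\sigma/b_1$.\qed

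\subsection{Proof of Proposition \ref{prop:lower}}

(i) Let $a<a'$ be consecutive points of $n^{-1/2}\mathbb Z$, and let $F$ be the distribution function of $Q_{(k)}$. As $1-\alpha$ runs over $(F(a),F(a'))$, the quantile $c^Q_{1-\alpha}$ stays in $(a,a')$, so the rejection probability is constant. Thus $\rho^Q\ge\{F(a')-F(a)\}/2$. Three intervals of the form $[a,a']$ cover any interval of length $2n^{-1/2}$.

(ii) By (i), it suffices to find an interval of length $\les k^{-1/2}$ that contains $Q_{(k)}$ with probability at least $1/2$. For bounded $k$ this follows from ${\rm Var}(Q_{(k)})\le1$. For large $k$, let $\bar\Phi$ be the standard normal tail and choose $t_0\ge0$ with $p\bar\Phi(t_0)=k$. We have $-(\ln\bar\Phi)'\ge1/4$ on $[-1,\infty)$. For $a=Ck^{-1/2}\le1$, the numbers of coordinates of $\bs Q$ above $t_0+a$ and above $t_0-a$ are therefore binomial, with means at most $ke^{-a/4}$ and at least $ke^{a/4}$ respectively. If $C$ is large, Chebyshev's inequality gives $\Pr(|Q_{(k)}-t_0|\le a)\ge1/2$.

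(iii) Here $Q_{(k)}$ is the smallest of $k$ independent absolute standard normal variables. So $\Pr(0\le Q_{(k)}\le1/k)\gtrsim1$, and (i) applies.\qed

\end{document}
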